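# Two-sided memory gives polylogarithmic abstractions of positive hidden Markov systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive memory abstraction is a Markov chain whose states are output words of a dynamical system, and whose transition probabilities are dictated by that system. Its words may reach into both the past and the future, but the existing refinement procedure grows them in one direction only. We show that this restriction is costly. If the output is a stationary hidden Markov process with a positive transition matrix, two-sided words achieve Cantor-Kantorovich error $\varepsilon$ with $O(\log^2(1/\varepsilon))$ states. If moreover the transition matrix is invertible, the emission probabilities are positive and the output is not i.i.d., one-sided words need $\Omega(\varepsilon^{-\alpha})$ states for an explicit $\alpha>0$. For almost every model with at least two hidden states, two-sided words need $\Omega(\log^{1/4}(1/\varepsilon))$ states. The constants depend on the system, and the construction uses its parameters.

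## I. Introduction

Finite abstractions make it possible to analyse a dynamical system with tools designed for Markov chains. When only output labels are observed, the natural states of an abstraction are words of outputs. Using all words of a fixed length [3], [5] is simple, but over an alphabet $A$ it can take about $\varepsilon^{-\log_2|A|}$ states to reach accuracy $\varepsilon$ in the Cantor-Kantorovich metric.

To reduce this cost, Banse, Romao, Abate and Jungers introduced *adaptive memory abstractions* [1], [2]. In [1], each state is a word observed on its own time window $[-s,t]$. Their procedure REFINE only produces windows $[0,t]$. The variants in [1, Remark 2] use windows $[-s,0]$ or look several refinements ahead, and the conclusions of [1] propose to guide the refinement with other metrics.

We ask how much can be gained within this class of models. For almost every hidden Markov system with at least two hidden states, no metric and no lookahead avoids polynomial growth in $1/\varepsilon$ while the windows remain one-sided. Adapting both ends of the window brings the size down to a power of $\log(1/\varepsilon)$. The reason is that an abstraction redraws any letter that leaves its window and later re-enters it. If each end of the window decides what the other end forgets, the redrawn letters can carry information for much longer than the window lasts.

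One-sided partitions are the context trees of [7]. Two-sided context sets appear in denoising and compression [8], where a context is used to estimate the symbol that it surrounds. The memory needed to predict hidden Markov processes is studied in [9], [10], and size-accuracy bounds for non-probabilistic abstractions are given in [6]. To our knowledge, the previous guarantees for output-word abstractions of general hidden Markov systems all require polynomially many states in $1/\varepsilon$. The hidden chain is of course a small exact model, but its states cannot be read from the output. In an abstraction we choose the words only, and have no other control over the transition probabilities.

**Contributions.** We prove three results for stationary hidden Markov outputs.

- For every positive transition matrix, $O(\log^2(1/\varepsilon))$ two-sided words suffice (Theorem 2). This is the main result.
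- If the model is also invertible, has positive emissions and is not i.i.d., one-sided abstractions need $\Omega(\varepsilon^{-\alpha})$ states (Theorem 1). The exponent can be arbitrarily close to $\log_2|A|$, already with two hidden states.
- For almost every model with at least two hidden states, all adaptive memory abstractions need $\Omega(\log^{1/4}(1/\varepsilon))$ states (Theorem 3). For these models, only the power of the logarithm can still be improved.

**Outline.** Section II fixes the setting. Section III treats one-sided memory. Section IV contains the construction, and Section V the lower bound for two-sided memory. Section VI gives an example and Section VII concludes. The lemmas are proved in the appendices.

**Notations.** The alphabet $A$ is finite, with $|A|\ge2$. Probability vectors are rows, and $\mathbf 1$ is the all-ones column. For a scalar or vector valued function, $\|\cdot\|$ is the largest absolute value of an entry. A function is *centred* if its mean is zero. The letter $C$ and the symbols $O$, $\Omega$ refer to positive constants that depend only on the system.

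## II. Preliminaries

This section describes the systems, their abstractions and the error between the two.

### A. Hidden Markov systems

As in [1], a system consists of an invertible map $f:X\to X$, an output map $h:X\to A$ and a random initial state $x_0$. Only the law $P$ of the output sequence $y_t=h(f^t(x_0))$, $t\in\mathbb Z$, matters below.

**Assumption 1.** $P$ is the law of a stationary hidden Markov process with $d$ hidden states, transition matrix $T$ and emission matrix $E$. All entries of $T$ are positive, and every letter has positive probability. □

This covers every stationary labeled Markov chain with a positive transition matrix. Such laws are produced by generalised baker's maps observed through a coarse sensor. Assumption 1 is in force throughout.

Let $\pi$ be the stationary vector of $T$. Put $M_a=T\operatorname{diag}(E_{1a},\dots,E_{da})$ and $M_{a_1\dots a_k}=M_{a_1}\cdots M_{a_k}$. The probability of a word $w$, and the law of the hidden state after it, are
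$$P(w)=\pi M_w\mathbf 1,\qquad \beta_w=\pi M_w/P(w).$$
Set $q=\min_{i,j} T_{ij}$, $\rho=1-q$ and $\gamma=q\min_aP(a)$. The following forgetting estimates are standard (see e.g. [11]).

**Lemma 1.** *For all words $u,v,w$ and letters $a$:*

1. *The entries of $M_w\mathbf 1$ are positive and within a factor $1/q$ of each other.*
2. *Both $P(wa)/P(w)$ and $P(aw)/P(w)$ lie in $[\gamma,1-\gamma]$.*
3. *The vectors $\mu M_w/(\mu M_w\mathbf 1)$, for probability vectors $\mu$, are within $\ell_1$-distance $2\rho^{|w|}$ of each other.*
4. $\left|\dfrac{P(uwv)P(w)}{P(uw)P(wv)}-1\right|\le 2\rho^{|w|}/q$.

### B. Adaptive memory abstractions

A *block* is a subset of $A^{\mathbb Z}$ obtained by prescribing the letters on a finite interval that contains $0$. This interval is its *window*.

**Definition 1** ([1, Definition 1]). Let $W$ be a finite partition of $A^{\mathbb Z}$ into blocks, and let $S_t$ be the block that contains $(y_{t+i})_{i\in\mathbb Z}$. The abstraction $\Gamma_W$ is the Markov chain on $W$ with initial law $P(S_0=\cdot)$ and transition probabilities $P(S_1=\cdot\mid S_0=\cdot)$. The label of a block is its letter at time $0$. We call $W$ *one-sided* if all its windows start at $0$, or all end at $0$. □

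Since every word has positive probability, these families $W$ are exactly those that partition $X$ in the sense of [1]. The chain $\Gamma_W$ is stationary. We write $Q$ for its output law, and $\mathsf{TV}_H$ for the total variation distance between $P$ and $Q$ on words of length $H$. Summing the recursion of [1, Theorem 1] (see also [4]) gives the Cantor-Kantorovich error
$$\mathsf{CK}(P,\Gamma_W)=\sum_{H\ge1}2^{-H}\,\mathsf{TV}_H. \tag{1}$$
The uniform partition $W=A^j$ has error at most $2^{-j}$. Hence $O(\varepsilon^{-\log_2|A|})$ one-sided states always suffice.

The next fact is known for two-sided context sets [8].

**Lemma 2.** *Every $W$ arises from the partition by $y_0$ by repeatedly splitting a block according to the next letter on its left or on its right. Consequently, there are at most $9^N$ partitions with $N$ blocks, and their windows have length at most $N$.*

## III. A lower bound for one-sided memory

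In this section, we bound the accuracy of every one-sided partition, whichever procedure selected it. The obstruction is that such an abstraction makes the past and the future independent across most long words.

**Lemma 3.** *Let $W$ be one-sided and let $j,k\ge1$. For all but at most $|W|$ words $w\in A^j$, the matrix $(Q(uwv))_{u,v\in A^k}$ has rank at most one.*

**Theorem 1.** *In addition to Assumption 1, suppose that $T$ is invertible, $E$ is positive and $P$ is not i.i.d. Let $\sigma>0$ be the smallest singular value among the matrices $M_a$, and put*
$$\alpha=\frac{\log|A|}{\log\big(2/(|A|\sigma)\big)}\in(0,\log_2|A|].$$
*Then every one-sided $W$ satisfies $\mathsf{CK}(P,\Gamma_W)\ge C^{-1}|W|^{-1/\alpha}$.*

*Proof.* We have $\sigma\le|\det M_a|^{1/d}\le\frac1d\sum_iE_{ia}$. Summing over $a$ gives $|A|\sigma\le1$, which proves the stated range of $\alpha$.

Let $U$ have rows $\pi M_u$ and let $V$ have columns $M_v\mathbf 1$, for $u,v\in A^k$. Then $\mathbf P_w=UM_wV$ has entries $P(uwv)$. Since $P$ is not i.i.d., $UV$ has rank at least two for all large $k$. The column space of $V$ increases with $k$, because $M_v\mathbf 1=\sum_aM_{va}\mathbf 1$. Fix $k$ so large that this space has reached its limit and $UV$ has rank at least two.

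The column space is then invariant under each $M_a$, and hence under each $M_a^{-1}$. With $V^+$ the pseudoinverse of $V$, it follows that
$$UV=\mathbf P_w\,V^+M_w^{-1}V.$$
The second singular value of $\mathbf P_w$ is therefore at least $C^{-1}\sigma^{|w|}$. So is the entrywise $\ell_1$-distance from $\mathbf P_w$ to any matrix of rank at most one.

Take the least $j$ with $|A|^j\ge2|W|$. By Lemma 3, $\mathsf{TV}_{j+2k}=\Omega(|A|^j\sigma^j)$. By (1), the error is $\Omega((|A|\sigma/2)^j)=\Omega(|A|^{-j/\alpha})$. Since $|A|^j<2|A||W|$, the claim follows. ∎

## IV. Small abstractions with two-sided memory

In this section, we first show that a short sequence of partitions can implement a prescribed weak channel between the two ends of a window. We then use such channels to run the hidden Markov filter inside the abstraction.

### A. Protocols

Fix a word $c$, called the *core*, at a fixed position. Let $P_c$ be $P$ conditioned on it. A *left word* $u$ stands for the event that $u$ immediately precedes the core, and a *right word* $v$ for the event that $v$ immediately follows it. Their intersection is the *cell* $u\times v$. Either word may be empty.

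**Definition 2.** A *stage* is a finite partition into cells. A *left code* is a stage whose right words are all empty, and a *right code* is defined symmetrically. A *protocol* is a finite sequence of stages. In one *step*, it moves from a cell $B$ to a cell $B'$ of the next stage with probability $P_c(B'\mid B)$. Its *density* $k(B,B'')$ is the probability of ending in $B''$ when started in $B$, divided by $P_c(B'')$. □

A density has mean one in each variable. Reversing a protocol transposes its density. Concatenating two protocols composes their densities by
$$(k\circ k')(B,B'')=\sum_{B'}k(B,B')P_c(B')k'(B',B'').$$

Information will be stored in $\ell$ consecutive letters, where $\ell$ is fixed with $|A|^\ell>d$. Fix distinct words $u_0,\dots,u_d\in A^\ell$. Given a law $p$ on $A^\ell$ with all masses at least $\gamma^\ell$, define a row vector $\xi(u)$ and a column vector $\xi^*(u)$ by
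$$\xi_i(u)=1_{u=u_i}-p(u_i),\qquad \xi^*_i(u)=\frac{1_{u=u_i}}{p(u_i)}-\frac{1_{u=u_0}}{p(u_0)},\qquad 1\le i\le d.$$
They satisfy
$$\mathbb E\xi=0,\quad \mathbb E\xi^*=0,\quad \mathbb E[\xi^*\xi]=I,\quad \|\xi(u)\|_1\le2,\quad\|\xi^*\|\le\gamma^{-\ell}. \tag{2}$$
We write $\xi_w,\xi_w^*$ when $p$ is the law under $P_w$ of the $\ell$ letters before $w$. We write $\zeta_w,\zeta_w^*$ for the $\ell$ letters after $w$.

**Lemma 4** (Channel on one side). *There are $\theta>0$ and $m_0$, depending only on the system, with the following property. Let $|c|\ge m_0$. Let $\mathcal L,\mathcal L'$ be codes on the same side of $c$, with $|\mathcal L'|\le|A|^{\ell+1}$. Let $\Phi:\mathcal L\times\mathcal L'\to\mathbb R$ be centred in each variable, with $\|\Phi\|\le\theta$. For every $K\ge1$, some 6-step protocol from $\mathcal L$ to $\mathcal L'$ has $O(K|\mathcal L|)$ cells per stage and satisfies*
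$$\|k-1-\Phi\|\le2^{-K}.$$

**Lemma 5** (Channel across the core). *There are $\theta'\in(0,\frac1{2d}]$ and $m_1$, depending only on the system, with the following property. Let $|c|\ge m_1$, and let $\mathcal L,\mathcal R$ be codes on opposite sides of $c$. Let $\varphi:\mathcal L\to\mathbb R^{1\times d}$ and $\psi:\mathcal R\to\mathbb R^{d\times1}$ be centred, with $\|\varphi\|\|\psi\|\le\theta'$. For every $K\ge2$, some 15-step protocol from $\mathcal L$ to $\mathcal R$ has $O(K(|\mathcal L|+|\mathcal R|))$ cells per stage and satisfies*
$$k(u,v)\ge(1-2^{2-K})\big(1+\varphi(u)\psi(v)\big)\quad\text{for all }u,v.$$

The number of steps and the strength $\theta'$ do not depend on the codes or on the precision. This is what the construction needs.

### B. Markers

A partition $W$ has no clock, so the output itself must signal when a protocol starts. We use a form of Krieger's marker lemma [12].

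**Lemma 6.** *For every $n\ge2$ there are $r$ and a shift-invariant rule that declares a position $s$ to be a* marker *of $y$, or not, on the basis of $y_{[s-r,s+r]}$, such that:*

1. *distinct markers are at distance at least $n$;*
2. *for every finite interval, the sequences with no marker in it have at most $|A|^{2n+1}$ distinct restrictions to it.*

### C. The construction

**Theorem 2.** *Under Assumption 1, for every sufficiently large $K$ there is a partition $W$ with $|W|\le CK^2$ such that*
$$\mathsf{TV}_H\le CHe^{-K/C}\quad\text{for all }H\ge1.$$
*In particular, $O(\log^2(1/\varepsilon))$ states suffice for $\mathsf{CK}(P,\Gamma_W)\le\varepsilon$.*

*Proof.* Put $\kappa=\theta'q\gamma^\ell/18$. Choose $n\ge\max\{31,m_1\}$ with $\rho^n\le\kappa^2$. Take $r$ from Lemma 6 and put $m=r+n$. These constants do not depend on $K$, and we assume $K\ge n$. The proof has four steps.

*Step 1: the protocol attached to a marker.* Let $s$ be a marker, with core $c=y_{[s-m,s+m]}$. Let $s^+$ be the next marker, or $s+K$ if that is smaller. Let $s^-$ be the previous marker, or $s-K$ if that is larger. Put
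$$b^-=y_{[s^--m,\,s-m)},\qquad b=y_{(s+m,\,s^++m]}.$$
Since $m\ge r$, the word $cb$ determines all markers in $[s,s^+]$. The possible words $b$ therefore form a right code. Their lengths lie in $[n,K]$, and Lemma 6 leaves $O(1)$ words of each length. Likewise, the words $b^-$ form a left code of size $O(K)$.

Let $L$ be the $\ell$ letters before $b^-$, let $R$ be the $\ell$ letters after $b$, and let $L'$ be the $\ell$ letters before $c$. The protocol will change the remembered word as follows:
$$L\,b^-c\ \longrightarrow\ c\,b\,R\ \longrightarrow\ L'c\,b.$$
The word $L'$ occupies positions that $b^-$ occupied before, but its letters are redrawn.

To a word $w$ preceded by $L$ we attach the vector
$$\tilde\beta(L,w)=\beta_w+\kappa\,\xi_w(L)(I-\mathbf 1\pi),$$
whose entries sum to one. Define
$$\Delta=\tilde\beta(L,b^-c)-\beta_c,\qquad \eta_b=\frac{M_b\mathbf 1}{P_c(b)}-\mathbf 1,\qquad D_b=\frac{M_b(I-\mathbf 1\beta_{cb})}{P_c(b)}.$$
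Then $\Delta\mathbf 1=0$ and $D_b\mathbf 1=0$. By Lemma 1 and (2), we have $\|\Delta\|_1\le2\rho^{|c|}+4\kappa\le6\kappa$ and $\|\eta_b\|\le1/q$. Row $i$ of $D_b$ is $(M_b\mathbf 1)_i/P_c(b)$ times the difference between the normalised $i$-th row of $M_b$ and $\beta_{cb}$. Its $\ell_1$-norm is thus at most $2\rho^n/q\le2\kappa^2/q$.

For the first arrow, apply Lemma 5 with core $c$ and
$$\varphi(Lb^-)=\Delta,\qquad \psi(bR)=\eta_b+\kappa^{-2}D_b\,\zeta^*_{cb}(R).$$
Induction on the trees of the two codes gives $\sum_{b^-}\pi M_{b^-}=\pi$ and $\sum_bM_b\mathbf 1=\mathbf 1$. Together with (2), this shows that $\varphi$ and $\psi$ are centred. Also $\|\varphi\|\|\psi\|\le6\kappa\cdot3\gamma^{-\ell}/q=\theta'$.

For the second arrow, apply Lemma 5 separately for each $b$, with core $cb$ and
$$\varphi(R)=\kappa\,\zeta_{cb}(R),\qquad\psi(L')=\xi_{cb}^*(L').$$
Here $\|\varphi\|\|\psi\|\le\kappa\gamma^{-\ell}\le\theta'$. Taking the union over $b$ turns the stages of these protocols into stages about $c$.

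We obtain a protocol about $c$ with stages $0,\dots,30$, each with $O(K^2)$ cells. Stage 0 consists of the left words $Lb^-$. Stage 30 consists of the $O(K)$ cells $L'\times b$.

*Step 2: the partition.* We define the block of $y$ at time $t$. Suppose that $(t-K,t]$ contains a marker, and let $s$ be the last one. The block then prescribes the core $c$ of $s$, together with the cell of stage $\min\{t-s,30\}$ that contains $y$. If $(t-K,t]$ contains no marker, the block prescribes $y$ on $(t-K-r,t+r]$.

In the first case, the window contains $[s-m,t+r]$. This follows from $m\ge r+30$ when $t-s\le30$, and from $t<s^+$ otherwise. Every sequence in the block therefore has the same last marker, the same core and the same cell. In the second case, the block determines that $(t-K,t]$ contains no marker. Hence the blocks at time $0$ form a partition $W$.

There are $O(1)$ cores. Each contributes $O(K^2)$ blocks with $t-s\le30$, and $O(K)$ blocks for each of the fewer than $K$ other values of $t-s$. The second case contributes $O(1)$ blocks by Lemma 6. Thus $|W|=O(K^2)$.

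Suppose that $\Gamma_W$ is in stage 0 at time $s$. Since $n>30$, its next thirty transitions are exactly those of the protocol. It then keeps the word $L'cb$ through time $s^+-1$. During $[s,s^+)$, it emits the letters of $cb$ at those positions.

Call $b$ *regular* if $s^+$ is a marker. In that case the chain is again in stage 0 at time $s^+$. It holds the same word $L'cb$, with $L'$ in the role of $L$ and $cb$ in the role of $b^-c$.

*Step 3: the target channels reproduce $P$ exactly.* Replace each of the two densities by its target $1+\varphi\psi$, which is at least $1/2$. Summing over $R$ with (2), the probability of moving from $Lb^-c$ to $L'cb$ becomes
$$\mathcal K(L',b)=P_c(b)\,P_{cb}(L')\Big[1+\Delta\eta_b+\kappa^{-1}\Delta D_b\,\xi_{cb}^*(L')\Big].$$
Using (2) again, then $\Delta\mathbf 1=0$ and $D_b\mathbf 1=0$, we obtain
$$\begin{aligned}
\sum_{L'}\mathcal K(L',b)\,\tilde\beta(L',cb)
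&=P_c(b)\big[(1+\Delta\eta_b)\beta_{cb}+\Delta D_b\big]\\
&=\beta_cM_b+\Delta M_b\mathbf 1\beta_{cb}+\Delta M_b(I-\mathbf 1\beta_{cb})\\
&=\tilde\beta(L,b^-c)\,M_b.
\end{aligned}\tag{3}$$

Let $b_1,\dots,b_j$ be successive regular words. Iterate (3) and multiply by $\mathbf 1$. This shows that, started from $Lb^-c$, the target channels produce these words with probability $\tilde\beta(L,b^-c)M_{b_1\dots b_j}\mathbf 1$.

The stationary probability of that starting state is $P(Lb^-c)$. Since $\Delta$ is centred, summing over $Lb^-$ gives
$$P(c)\,\beta_cM_{b_1\dots b_j}\mathbf 1=P(cb_1\dots b_j).$$
Now return to the actual chain. By Lemma 5, the probability that it is in stage 0 with core $c$ at a given time, and then produces $b_1,\dots,b_j$, is at least
$$(1-2^{2-K})^{2j}\,P(cb_1\dots b_j). \tag{4}$$

*Step 4: the error.* Extend the stationary chain to all integer times. A *scenario* consists of a time $s\le0$, the core $c$ of a marker at $s$, and successive regular words $b_1,\dots,b_j$. We require that $s+|b_1|>0$, and that $j$ is the first index with $s+|b_1\dots b_j|\ge H$. Then $j\le H$, and the scenario determines the outputs at times $0,\dots,H-1$.

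For the system, distinct scenarios are disjoint events, since $s$ is the last marker up to time $0$. They are also disjoint for the chain, where $s$ is the last visit to stage 0 up to time $0$.

The system follows some scenario unless an interval of $K$ positions inside $(-K,H+K)$ contains no marker. By Lemmas 1 and 6, this exception has probability at most $(H+K)|A|^{2n+1}(1-\gamma)^K$. Together with (4), this gives
$$\mathsf{TV}_H\le H2^{3-K}+(H+K)|A|^{2n+1}(1-\gamma)^K\le CHe^{-K/C}.$$
The last claim of the theorem follows from (1), with $K=O(\log(1/\varepsilon))$. ∎

**Remark 1.** The result does not rely on the discount in (1). Total variation error $\varepsilon$ over a horizon $H$ is reached with $O(\log^2(H/\varepsilon))$ states. This controls the probability of every output specification of horizon $H$, including safety. □

## V. A lower bound for two-sided memory

This section shows that, for typical parameters, the size in Theorem 2 cannot be reduced below a power of $\log(1/\varepsilon)$. We use two classical results.

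- Two word functions of the form $w\mapsto\mu M_w\eta$, of dimensions $N$ and $d$, coincide if they coincide on all words of length at most $N+d$ [13].
- If $F$ is a polynomial of degree at most $D$ in $p$ variables, and $U\subseteq[0,1]^p$ has measure $|U|>0$, then $\sup_{[0,1]^p}|F|\le(4p/|U|)^D\sup_U|F|$ [14].

**Theorem 3.** *Fix $d\ge2$ and $A$. For Lebesgue-almost every pair $(T,E)$ of stochastic matrices, there is $C$ such that every partition $W$ satisfies*
$$\mathsf{CK}(P,\Gamma_W)\ge\exp(-C|W|^4).$$

*Proof.* We first show that no $W$ is exact for all positive $(T,E)$. Suppose otherwise. Fix a positive $E$ whose column $a$ is not constant, and let $T\to I$ through positive symmetric stochastic matrices. The word probabilities converge to those of $P_0$, the uniform mixture of the i.i.d. laws given by the rows of $E$. All words have positive probability under $P_0$, so by continuity $W$ is exact for $P_0$.

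For all large $t$, any block at time $0$ is compatible with any block at time $t$. The abstraction of $P_0$ is therefore irreducible and aperiodic, and the covariance of $1_{y_0=a}$ and $1_{y_t=a}$ in it tends to zero. Under $P_0$, this covariance equals the variance of column $a$ of $E$ for every $t\ge1$. This is a contradiction.

Now let $|W|=N$. By [13], there is a word $w$ of length at most $N+d$ such that $Q(w)-P(w)$ is not identically zero in the parameters. Regard the free entries of $(T,E)$ as a point of $[0,1]^p$. By the Markov chain tree theorem, there is an integer polynomial $Z$, positive at all positive $T$, such that $Z\pi$ has integer polynomial entries. By Lemma 2, each transition probability of $\Gamma_W$ is a ratio of integer polynomials of degree $O(N)$, with denominator $ZP(B)$ for some $B\in W$. Hence
$$F_W=Z\,\big(Q(w)-P(w)\big)\prod_{B\in W}\big(ZP(B)\big)^{N+d}$$
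is a nonzero integer polynomial of degree at most $D=CN^3$. At positive parameters, $|F_W|\le e^{O(N^2)}|Q(w)-P(w)|$.

Lagrange interpolation at equally spaced points, one variable at a time, bounds each coefficient of $F_W$ by $C^D\sup_{[0,1]^p}|F_W|$. This supremum is therefore at least $C^{-D}$. By [14], the set where $|F_W|\le e^{-3ND}$ has measure $O(e^{-3N})$.

There are at most $9^N$ partitions of size $N$, and $9<e^3$. By the Borel-Cantelli lemma, almost every parameter satisfies $|F_W|>e^{-3ND}$ for all but finitely many $W$. Almost every parameter also satisfies $F_W\ne0$ for all $W$. The claim follows from $\mathsf{CK}(P,\Gamma_W)\ge2^{-N-d}|Q(w)-P(w)|$. ∎

Let $N_1(\varepsilon)$ be the least size of a one-sided partition with error at most $\varepsilon$. Let $N_2(\varepsilon)$ be the least size of any partition with that error.

**Corollary 1.** *For $d\ge2$ and almost every $(T,E)$, as $\varepsilon\to0$,*
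$$\Omega(\varepsilon^{-\alpha})\le N_1(\varepsilon)\le O(\varepsilon^{-\log_2|A|}),\qquad \Omega\big(\log^{1/4}\tfrac1\varepsilon\big)\le N_2(\varepsilon)\le O\big(\log^2\tfrac1\varepsilon\big).$$

*Proof.* Almost every pair is positive with $T$ invertible. An i.i.d. law has an exact abstraction, so by Theorem 3 almost no pair gives one. Theorems 1–3 and the uniform partition then give the four bounds. ∎

## VI. Application: two modes and a noisy sensor

Consider a system with two hidden modes, which switches mode with probability $\delta$ at each step, where $0<\delta<1/|A|$. Let the two rows of $E$ be distinct, with all entries at least $1/|A|-\delta$.

The covariance of $1_{y_0=a}$ and $1_{y_1=a}$ is $(1-2\delta)(E_{1a}-E_{2a})^2/4$. It is nonzero for some $a$, so the output is not i.i.d. Moreover,
$$\sigma\ge(1-2\delta)(1/|A|-\delta),$$
so $\alpha\to\log_2|A|$ as $\delta\to0$.

Hence, for every alphabet and every $\omega>0$, there is a two-mode system on which REFINE needs $\Omega(\varepsilon^{-\log_2|A|+\omega})$ states, with any metric and any lookahead. This is almost the exponent of uniform memory. The same system has adaptive memory abstractions with $O(\log^2(1/\varepsilon))$ states.

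## VII. Conclusions

For almost every stationary hidden Markov system with at least two hidden states, the smallest one-sided abstraction has size polynomial in $1/\varepsilon$, while the smallest two-sided abstraction has size polynomial in $\log(1/\varepsilon)$. By Lemma 2, the small partitions are reachable by ordinary splits, provided that both directions are allowed.

Theorem 2 is an existence result. Its constants are very large, the partition is built from $(T,E)$, and the transition probabilities are taken to be exact. It remains open whether such partitions can be found from sampled trajectories, and which power of $\log(1/\varepsilon)$ between $1/4$ and $2$ is optimal.

## Appendix A. Proof of Lemma 1

For nonempty $w$, we have $M_w\mathbf 1=Tg$ for a vector $g\ge0$, which is nonzero by induction on $|w|$. Each entry of $Tg$ lies between $q\sum_jg_j$ and $\sum_jg_j$. This proves item 1.

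It follows that $P(wa)=P(w)\beta_wM_a\mathbf 1\ge qP(w)P(a)$, and similarly $P(aw)\ge qP(a)P(w)$. The upper bounds in item 2 follow because $|A|\ge2$.

For item 3, start the hidden chain from $\mu$ and condition on the next outputs being $w$. The conditioned chain is Markov. Each of its transition matrices has the form $T_{ij}g_j/\sum_kT_{ik}g_k$, with $g\ge0$ independent of $\mu$. All rows dominate $q\,g_j/\sum_kg_k$, so each step contracts the $\ell_1$-distance between probability vectors by $\rho$.

The ratio in item 4 equals $\beta_{uw}M_v\mathbf 1/\beta_wM_v\mathbf 1$, so items 1 and 3 give the bound. ∎

## Appendix B. Proof of Lemma 2

Suppose that a block with window $[s,t]$ is partitioned into at least two blocks. A part whose window starts at $s$ and a part whose window ends at $t$ would intersect. They would then be equal, and equal to the whole block. Hence all the windows contain $s-1$, or all contain $t+1$. Split at that position and continue by induction.

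The resulting tree has $N$ leaves and fewer than $N$ internal nodes, which bounds the window lengths. It is determined by listing its nodes in preorder as leaves, left splits or right splits. This leaves at most $3^{2N}$ possibilities. ∎

## Appendix C. Proof of Lemma 3

Suppose that all windows start at $0$, so that $W$ is a complete prefix code. For a word $z_0\dots z_p$, the backward recursion of $\Gamma_W$ reads
$$Q(z_0\dots z_p)=\mathbb E\,g_0,\qquad g_{p+1}=1,\qquad g_t=\mathbb E\big[1_{y_t=z_t}\,g_{t+1}\mid S_t\big],$$
with expectations under $P$. Let $e_t$ be the least endpoint of an occurrence of a word of $W$ inside $z_{[t,p]}$, or $p$ if there is none. We claim that $g_t$ is a multiple of the indicator of $\{y_{[t,e_t]}=z_{[t,e_t]}\}$.

By induction, $1_{y_t=z_t}g_{t+1}$ is a multiple of the indicator of the word $z_{[t,e_{t+1}]}$. If this word has a prefix in $W$, conditioning on $S_t$ gives a multiple of the indicator of that prefix. Otherwise the word defines a union of blocks, and conditioning changes nothing. This proves the claim.

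Take $z=uwv$, where $w$ has a prefix in $W$, and let $t$ be the first position of $w$. Then $e_t$ lies inside $w$ and does not depend on $v$. So $g_t$ depends on $v$ only through a scalar factor, and the rest of the recursion is linear and does not involve $v$. The matrix $(Q(uwv))_{u,v}$ thus has rank at most one. Every other $w\in A^j$ is a prefix of a word of $W$, so there are at most $|W|$ exceptions.

The argument used only stationarity and the positivity of word probabilities. Applying it to the time reversal of $P$ covers windows that end at $0$. ∎

## Appendix D. Proof of Lemma 4

We treat left codes, as the estimates that we use are symmetric. Let $\delta$ be the supremum of $\big|\log\big(P_c(u\times v)/(P_c(u)P_c(v))\big)\big|$ over all cells. By Lemma 1, $\delta$ is as small as we wish once $m_0$ is large.

*A three-step protocol.* Fix a letter $0\in A$. Given a right code $\mathcal Z$ and sets $G_z\subseteq\mathcal L$ for $z\in\mathcal Z$, follow the stage $\mathcal L$ by three stages:

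1. the cells $u\times z0$ for $u\in\mathcal L$, and the right words $za$ for $a\ne0$;
2. the cells $u\times za$ for $u\in G_z$ and $a\in A$, and the cells $u\times z$ for $u\notin G_z$;
3. the right words $za$ for $a\in A$.

In each stage, $z$ ranges over $\mathcal Z$. Write $p_z=P_c(z0)/P_c(z)$ and $\widehat G=1_G-P_c(G)$. We claim that the density is
$$k(u,za)=1+\widehat G_z(u)\,(1_{a=0}-p_z)+O(\delta), \tag{5}$$
with an absolute implied constant.

Suppose first that the two sides are independent, and condition on $z$. The letter after $z$ is forgotten at stage 2 with probability
$$\phi=p_z\big(1-1_{G_z}(u)\big)+(1-p_z)\big(1-P_c(G_z)\big).$$
The density is then $1_{G_z}(u)+\phi$ for $a=0$, and $P_c(G_z)+\phi$ for $a\ne0$. This is the main term of (5), and it lies in $[0,2]$.

In general, each nonzero transition probability is a ratio of two cell probabilities. It differs from its value in the independent case by a factor in $[e^{-2\delta},e^{2\delta}]$. This proves (5). Note that $k(u,za)$ does not depend on the other words of $\mathcal Z$ or on their sets.

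*A six-step protocol.* Follow this protocol by the reverse of the analogous one for $\mathcal L'$, with the same $\mathcal Z$ and with sets $G'_z\subseteq\mathcal L'$. Let $\Pi$ denote centring in both variables, which has norm at most 4. The resulting density is a sum over $z$. Applying $\Pi$ to each term gives
$$k-1=\sum_{z}P_c(z)B_z,\qquad B_z(u,u')=v_z\,\widehat G_z(u)\,\widehat G'_z(u')+O(\delta), \tag{6}$$
where $v_z=p_z(1-p_z)\ge\gamma^2$. Each $B_z$ is centred in both variables and is determined by $z$, $G_z$ and $G'_z$.

Put $\nu=|A|^{\ell+1}$ and $\theta=\gamma^2/(8\nu)$. Take $m_0$ so large that the error term in (6) is at most $\theta/8$.

*Choice of the code and the sets.* We build $\mathcal Z$ in $K$ rounds. At any moment some of its words have been assigned their sets, and the others are free. Let $p$ be the total probability of the free words. We maintain the invariant
$$\|\Psi\|\le\theta p,\qquad\text{where }\Psi=\Phi-\sum_{z\text{ assigned}}P_c(z)B_z.$$
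It holds at the start, when $\mathcal Z$ consists of the empty word and this word is free.

To perform a round, consider the at most $128\nu$ pairs of sets
$$G=\{u:\Psi(u,u')+\theta p\ge j\theta p/64\},\qquad G'=\{u'\},$$
indexed by $u'\in\mathcal L'$ and $1\le j\le128$. Rounding $\Psi+\theta p$ down to a multiple of $\theta p/64$ and applying $\Pi$ gives
$$\Big\|\Psi-\frac{\theta p}{64}\sum_{u',j}\widehat G\otimes\widehat G'\Big\|\le\frac{\theta p}{16}.$$

Split free words into their one-letter extensions until each has probability at most $\theta p/(2048\nu)$. For each pair in turn, assign it to free words until the sum of their weights $v_zP_c(z)$ first reaches $\theta p/64$. The total overshoot is at most $\theta p/16$. The probability used is at most
$$2\nu\theta p/\gamma^2+\theta p/16<p/2.$$
Then assign $(\emptyset,\emptyset)$ to further free words, until the probability used in this round first reaches $p/2$.

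The remaining free probability $p'$ lies in $[p/4,p/2]$. The new residual comes from the rounding, the overshoot and the error in (6). Its norm is at most
$$\theta p/16+\theta p/16+\theta p/8\le\theta p',$$
so the invariant is preserved.

After $K$ rounds we have $p\le2^{-K}$. Assigning $(\emptyset,\emptyset)$ to all remaining words leaves an error of at most $9\theta p/8\le2^{-K}$.

Finally, consider the free words just after the splitting in some round. Each extends by one letter a word that was split in that round or an earlier one. Its probability is thus at least $\gamma\theta p/(2048\nu)$, so there are $O(1)$ of them. Hence $|\mathcal Z|=O(K)$, and each stage has $O(K|\mathcal L|)$ cells. ∎

## Appendix E. Proof of Lemma 5

By symmetry, let $\mathcal L$ be the left code. Consider the three-step protocol of Appendix D from the left code $A^\ell$ to the right code $A^{\ell+1}$, with $\mathcal Z=A^\ell$ and $G_z=\{z\}$. Call its density $k_0$. Define a centred row vector $\chi$ on $A^{\ell+1}$ by
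$$\chi_j(za)=1_{z=u_j}\,\frac{1_{a=0}-p_z}{P_c(z)\,v_z},\qquad1\le j\le d.$$
Then $\|\chi\|\le\gamma^{-\ell-2}$. By (2) and (5),
$$J:=\sum_{u,v}P_c(u)P_c(v)\,\xi_c^*(u)\,k_0(u,v)\,\chi(v)=I+O(\delta).$$
For $m_1\ge m_0$ large enough, $J$ is invertible with a uniformly bounded inverse.

Rescale $\varphi$ and $\psi$, without changing their product, so that both have norm at most $\sqrt{\theta'}$. For small $\theta'$, the functions
$$\Phi_1(u,u')=\varphi(u)\,\xi_c^*(u'),\qquad\Phi_2(v',v)=\chi(v')\,J^{-1}\psi(v)$$
have norm at most $\theta$, and both are centred in each variable. Lemma 4 gives a protocol from $\mathcal L$ to $A^\ell$ for $\Phi_1$. After reversal, it also gives one from $A^{\ell+1}$ to $\mathcal R$ for $\Phi_2$. Placing the three-step protocol between them gives 15 steps, with the required number of cells.

Since $k_0$ has mean one in each variable,
$$(1+\Phi_1)\circ k_0\circ(1+\Phi_2)=1+\varphi JJ^{-1}\psi=1+\varphi\psi.$$
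Composition with a nonnegative function of mean one in each variable does not increase $\|\cdot\|$. The actual density is therefore within $2^{1-K}$ of $1+\varphi\psi$. The claim follows from $1+\varphi\psi\ge1-d\theta'\ge1/2$. ∎

## Appendix F. Proof of Lemma 6

List the words of length $2n+1$ that have no period smaller than $n$. For each word in turn, mark the centres of those of its occurrences that are at distance at least $n$ from all earlier markers. Two occurrences of the same listed word are at distance at least $n$, so item 1 holds. The list is finite, so the rule has a finite radius $r$.

Item 2 is trivial for intervals of length at most $2n$. In a longer interval without markers, every factor of length $2n+1$ has a period smaller than $n$. Otherwise its centre would be a marker, or at distance less than $n$ from one.

Let two consecutive such factors have periods $i,j<n$, and let the second end at position $t$. Then $y_t=y_{t-j}=y_{t-j-i}=y_{t-i}$, so the second factor also has period $i$. The restriction of $y$ to the interval is therefore determined by its first $2n+1$ letters. ∎

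## References

[1] A. Banse, L. Romao, A. Abate and R. M. Jungers, "Data-driven memory-dependent abstractions of dynamical systems via a Cantor-Kantorovich metric," arXiv:2405.08353, 2024.

[2] A. Banse, L. Romao, A. Abate and R. M. Jungers, "Data-driven abstractions via adaptive refinements and a Kantorovich metric," arXiv:2303.17618, 2023.

[3] A. Banse, L. Romao, A. Abate and R. M. Jungers, "Data-driven memory-dependent abstractions of dynamical systems," arXiv:2212.01926, 2022.

[4] A. Banse, A. Abate and R. M. Jungers, "Comparing labeled Markov chains: a Cantor-Kantorovich approach," arXiv:2511.18103, 2025.

[5] A. Banse et al., "Memory-dependent abstractions of stochastic systems through the lens of transfer operators," arXiv:2502.04240, 2025.

[6] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

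[7] J. Rissanen, "A universal data compression system," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[8] E. Ordentlich, M. J. Weinberger and T. Weissman, "Multi-directional context sets with applications to universal denoising and compression," *Proc. IEEE ISIT*, 2005.

[9] V. Sharan, S. Kakade, P. Liang and G. Valiant, "Prediction with a short memory," arXiv:1612.02526, 2016.

[10] S. E. Marzen and J. P. Crutchfield, "Nearly maximally predictive features and their dimensions," arXiv:1702.08565, 2017.

[11] O. Cappé, E. Moulines and T. Rydén, *Inference in Hidden Markov Models*. Springer, 2005.

[12] W. Krieger, "On the subsystems of topological Markov chains," *Ergodic Theory Dynam. Systems*, vol. 2, 1982.

[13] A. Paz, *Introduction to Probabilistic Automata*. Academic Press, 1971.

[14] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, 1973.
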